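# One Step, One Identity: Simplifying the Analysis of GrokTransfer via Preactivation Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A network "groks" when it generalizes only long after it has fit its training set. Xu, Ni, Wang and Hu (2025) proposed GrokTransfer, which removes this delay by reusing the embedding of a weaker model. Their main theorem states that, on XOR cluster data, one gradient step then suffices both to fit and to generalize. We give a short, self-contained proof of this theorem under the same assumptions. Up to a small error, the gradient step multiplies every preactivation by an explicit positive number, so the margin can be read off from the homogeneity of the ReLU. This replaces the original case analysis over neurons and clusters, and the only outside result needed is Hoeffding's inequality. The same proof improves the failure probability from $O(1/n^2)$, and the test error from $\exp(-\Omega(\log^2 n))$, both to $\exp(-\Omega(\log^3 n))$.

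## 1 Introduction

Power et al. (2022) observed that test accuracy can stay poor long after a network fits its training data and then rise abruptly. GrokTransfer (Xu et al., 2025) shortens this wait by training a small model first and passing its embedding to a larger target model. The theoretical support for the method is Theorem 3.2 of that paper. On high-dimensional XOR data, after one gradient step, the target model classifies every training point correctly and has vanishing test error.

The published proof takes several pages. It sorts the neurons into sixteen classes by their initial signs and determines which samples activate each class. It then estimates the updated weights coordinate by coordinate, pairs positive with negative neurons, and evaluates the pairs on each cluster. Finally, it bounds the neurons left unpaired. Every cluster leads to the same conclusion, so it is natural to ask:

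> *Is there one calculation that covers every neuron and every cluster?*

We show that there is. The proof has two steps: (1) compute the mean gradient in the direction of a cluster center, which shows that the update rescales preactivations; (2) pull the scale factor out of the ReLU and average over the neurons.

This paper makes two contributions:

- We prove the theorem of Xu et al. (2025) without activation sets, coordinatewise weight estimates or pairing of neurons.
- With no extra work, we obtain a margin of a quarter of the step size, with failure probability and test error $\exp(-\Omega(\log^3 n))$. The order $\log^3 n$ is optimal in both bounds.

### 1.1 Related Work

Two lines of research are relevant here.

**Grokking and embedding transfer.** Xu et al. (2024) proved that ReLU networks grok on XOR cluster data, and Xu, Vardi and Safran (2026) proved grokking for ridge regression. The closest work is Xu et al. (2025), which contains the only earlier proof of the theorem that we know of. We keep its decomposition of an embedded point into a center and noise. We also keep its idea of bounding the noise and the initial outputs by Hoeffding's inequality, and we prove both bounds again below. Its coordinatewise estimates of the update are consistent with our rescaling identity, but it does not state or use that identity.

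**Early gradient steps on XOR and parity data.** Daniely and Malach (2020) and Barak et al. (2022) studied parity learning through the population gradient at initialization. Chatterji et al. (2021) showed that one step from a Gaussian initialization gives a smoothed ReLU network small training loss on four clusters. Frei et al. (2023) analyzed XOR clusters by comparing activation counts on opposite clusters. Glasgow (2024) computed the XOR gradient at zero network output by pairing inputs with opposite signals and the same noise. Lemma 3.1 below uses this symmetrization. In Glasgow's setting the noise dominates the preactivations, and a Gaussian approximation makes the mean gradient nearly linear in the signal weights. Here the noise is small, and linearity comes from the sign initialization.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and we set $\operatorname{sgn}(0)=0$. The ReLU is $\phi(t)=\max\{0,t\}$, and $\phi'(0)$ may be any fixed number in $[0,1]$. Throughout, $C>1$ is a fixed constant and $n$ is sufficiently large in terms of $C$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $C$.

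## 2 Simplifying the Analysis via Preactivation Rescaling

### 2.1 Motivation: The Role of Homogeneity

Consider a point with label $y\in\{\pm1\}$ at which a network outputs $\sum_j a_j\phi(t_j)$. Suppose an update multiplies each preactivation $t_j$ by $1+\gamma y\operatorname{sgn}(a_j)$, where $0<\gamma<1$. These factors are positive and pass through $\phi$, so the new margin is

$$
y\sum_j a_j\phi(t_j)+\gamma\sum_j|a_j|\,\phi(t_j).
$$

The first term is the old margin. Every neuron adds a nonnegative amount to it, so there is no need to distinguish between neurons.

### 2.2 Our Method

We show that the first gradient step has this form up to a small error. A small constant error is enough, so we use one constant tolerance $\eta$ throughout. Every random quantity we must control is a sum of independent bounded terms whose squared bounds add up to $O(1/\log^3 n)$. Hoeffding's inequality therefore handles all of them in the same way.

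## 3 Case Study: One Gradient Step on Embedded XOR Data

### 3.1 The Setup

We use the setting of Xu et al. (2025, Section 3). A sample $(x,y)\sim P$ has $x=(x_{\rm signal},x_{\rm noise})\in\mathbb R^p$, where the two parts are independent and uniform on $\{\pm1\}^2$ and $\{\pm\varepsilon\}^{p-2}$. The label $y$ is the product of the two signal coordinates. The training set $\{(x_i,y_i)\}_{i=1}^n$ is i.i.d. from $P$.

Let $\mu_1=(1,1)$ and $\mu_2=(-1,1)$. The transferred embedding $U\in\mathbb R^{p\times3}$ has columns $(\mu_2,\delta_1)$, $(-\mu_2,\delta_2)$ and $(-\mu_1,\delta_3)$, where $\delta=[\delta_1,\delta_2,\delta_3]\in\mathbb R^{(p-2)\times 3}$. As in the original proof, $U$ is a fixed matrix that does not depend on the target model's training set or initialization (see Appendix A.2.1).

An embedded point decomposes as

$$
z=U^\top x=c+\xi,\qquad \xi=\delta^\top x_{\rm noise}.
$$

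The center $c$ is independent of $\xi$ and uniform on

$$
\mathcal C=\{\pm(0,0,2),\ \pm(2,-2,0)\}.
$$

The two pairs are orthogonal. The label is $y=y_c$, where $y_\nu=1$ on the first pair and $y_\nu=-1$ on the second. For training points we write $z_i=c_i+\xi_i$.

Building $U$ from any other three of the four features $\pm\mu_1,\pm\mu_2$ can only permute the coordinates and exchange the labels of the two pairs. Neither change affects anything below.

### 3.2 Analysis of the Mean Gradient

Let $e$ range over $\{\pm1\}^3$. For $\nu$ in the first pair, $\|\nu\|^2=4$ and $\langle e,\nu\rangle$ takes the values $2,-2$ equally often. For $\nu$ in the second pair, $\|\nu\|^2=8$ and $\langle e,\nu\rangle$ takes the values $4,0,-4$ with frequencies $\frac14,\frac12,\frac14$. Hence, for every $\nu\in\mathcal C$,

$$
\|\nu\|^2\operatorname{sgn}\langle e,\nu\rangle=2\langle e,\nu\rangle\ \text{ for all }e,
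\qquad
\frac18\sum_{e}\phi(\langle e,\nu\rangle)=1. \tag{1}
$$

The first identity turns a sign into a linear function. It gives the following formula for the signal part of the mean gradient.

**Lemma 3.1.** *For all $e\in\{\pm1\}^3$ and $\nu\in\mathcal C$,*

$$
\Big|\,\mathbb E\big[y\,\phi'(\langle e,z\rangle)\langle c,\nu\rangle\big]-\tfrac12y_\nu\langle e,\nu\rangle\Big|\le4\,\mathbb P(\|\xi\|>1).
$$

### 3.3 Analysis of the Target Model

The target model is

$$
f(x)=\sum_{j=1}^m a_j\phi(\langle v_j,U^\top x\rangle).
$$

All initial weights are independent of one another and of the data. Each $a_j$ is uniform on $\{\pm1/\sqrt m\}$, and each $v_j^{(0)}$ is uniform on $\{\pm v_{\rm init}\}^3$, where $v_{\rm init}>0$. Only the $v_j$ are trained:

$$
v_j^{(1)}=v_j^{(0)}-\alpha\nabla_{v_j}\hat L(f^{(0)}),\qquad \hat L(f)=\frac1n\sum_{i=1}^n\exp(-y_if(x_i)).
$$

Here $f^{(t)}$ is the model after $t$ steps. The assumptions are exactly those of Xu et al. (2025):

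- **(A1)** $\varepsilon\le\big(n/(p\log^3n)\big)^{1/4}$.
- **(A2)** $\|\delta\|_{\mathrm F}\le C\varepsilon\sqrt{p/n}$.
- **(A3)** $v_{\rm init}\le C\log^{-3/2}n$.
- **(A4)** $\sqrt m\,v_{\rm init}/C\le\alpha\le\sqrt m\,v_{\rm init}$.
- **(A5)** $m\ge2\log^3n$.

The upper bound in (A4) keeps the rescaling factors positive, and the lower bound makes the gain in margin exceed the errors. The other assumptions are used only for concentration.

**Theorem 3.2.** *Under (A1)–(A5), with probability at least $1-\exp(-\Omega(\log^3n))$ over the training set and the initialization,*

$$
y_if^{(1)}(x_i)\ge\frac\alpha4\ \text{ for all }i\in[n],
\qquad
\mathbb P_{(x,y)\sim P}\Big(yf^{(1)}(x)<\frac\alpha4\Big)\le\exp(-\Omega(\log^3n)).
$$

In particular, with probability $1-O(1/n^2)$, the classifier $\operatorname{sgn}f^{(1)}$ has zero training error and test error at most $\exp(-\Omega(\log^2n))$. This is Theorem 3.2 of Xu et al. (2025). The complete proofs are in Appendix A.1.

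## 4 Conclusion

On embedded XOR data, the first gradient step approximately rescales each preactivation, and this one fact yields the GrokTransfer theorem with sharper rates.

The scope is that of the original theorem. The form of the weak model's embedding is assumed, and deriving it from the weak model's training dynamics is a separate problem. A footnote in Xu et al. (2025) says, without proof, that $a$ and $U$ could also be trained. That variant is outside their theorem, and we make no claim about it.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of Lemma 3.1

By orthogonality, only $c=\pm\nu$ contribute to the expectation. Each has probability $\frac14$ and label $y_\nu$. Since $\xi$ is independent of $c$, the expectation equals

$$
\tfrac14y_\nu\|\nu\|^2\,\mathbb E[D],
\qquad
D=\phi'\big(\langle e,\xi\rangle+\langle e,\nu\rangle\big)-\phi'\big(\langle e,\xi\rangle-\langle e,\nu\rangle\big).
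$$

If $\|\xi\|\le1$, then $D=\operatorname{sgn}\langle e,\nu\rangle$. Indeed, either $\langle e,\nu\rangle=0$ and the two terms cancel, or $|\langle e,\nu\rangle|\ge2>|\langle e,\xi\rangle|$. Since $|D|\le1$ always,

$$
\big|\mathbb E[D]-\operatorname{sgn}\langle e,\nu\rangle\big|\le2\,\mathbb P(\|\xi\|>1).
$$

Multiply by $\|\nu\|^2/4\le2$ and apply the first identity in (1). $\square$

#### A.1.2 Proof of Theorem 3.2

**Additional notation.** Set

$$
s_j=\sqrt m\,a_j\in\{\pm1\},\qquad
e_j=\frac{v_j^{(0)}}{v_{\rm init}}\in\{\pm1\}^3,\qquad
\beta=\frac{\alpha}{\sqrt m\,v_{\rm init}},\qquad
\eta=\frac1{120C}.
$$

By (A4), $120\eta\le\beta\le1$. Let $\mathcal G$ be the event that, for all $i\in[n]$, $e\in\{\pm1\}^3$ and $\nu\in\mathcal C$:

- **(B1)** $\|\xi_i\|\le\eta$;
- **(B2)** $|f^{(0)}(x_i)|\le\eta$;
- **(B3)** $\big|\frac1n\sum_{k=1}^n y_k\phi'(\langle e,z_k\rangle)\langle c_k,\nu\rangle-\frac12y_\nu\langle e,\nu\rangle\big|\le\eta$;
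- **(B4)** $\big|\frac1m\sum_{j=1}^m(y_\nu s_j+\frac\beta2)\,\phi(\langle e_j,\nu\rangle)-\frac\beta2\big|\le\eta$.

*Proof of Theorem 3.2.* We show that, on $\mathcal G$, every sample with $\|\xi\|\le\eta$ has margin at least $\alpha/4$. The theorem then follows from (B1) and Lemma A.1 below.

**Step 1: the update rescales preactivations.** With $\ell_i=\exp(-y_if^{(0)}(x_i))$, the gradient step is

$$
v_j^{(1)}=v_{\rm init}\big(e_j+\beta s_j\,g(e_j)\big),
\qquad
g(e)=\frac1n\sum_{i=1}^ny_i\,\phi'(\langle e,z_i\rangle)\,\ell_iz_i .
$$

Centers have norm at most $\sqrt8$, so (B1) gives $\|z_i\|\le3$. By (B2), $|\ell_i-1|\le2\eta$. Therefore $\|\ell_iz_i-c_i\|\le7\eta$, and so $\|g(e)\|\le\sqrt8+7\eta\le3$. Replacing each $\ell_iz_i$ by $c_i$ changes $\langle g(e),\nu\rangle$ by at most $21\eta$. Hence (B3) gives

$$
\big|\langle g(e),\nu\rangle-\tfrac12y_\nu\langle e,\nu\rangle\big|\le22\eta. \tag{2}
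$$

Now take any sample $(x,y)$ with $z=c+\xi$ and $\|\xi\|\le\eta$. Its normalized preactivations after the step are $h_j=\langle e_j+\beta s_jg(e_j),\,c+\xi\rangle$. The noise $\xi$ contributes at most $(\sqrt3+3)\eta\le5\eta$ in absolute value. Applying (2) with $\nu=c$, we get

$$
\Big|h_j-\big(1+\tfrac\beta2ys_j\big)\langle e_j,c\rangle\Big|\le27\eta. \tag{3}
$$

**Step 2: read off the margin.** The factor $1+\frac\beta2ys_j$ is positive, and $\phi$ is positively homogeneous and $1$-Lipschitz. Since $(ys_j)^2=1$, (3) implies

$$
\Big|ys_j\phi(h_j)-\big(ys_j+\tfrac\beta2\big)\phi(\langle e_j,c\rangle)\Big|\le27\eta .
$$

Average over $j$. The first term averages to $yf^{(1)}(x)/(\sqrt m\,v_{\rm init})=\frac\beta\alpha\,yf^{(1)}(x)$. By (B4), the average of the second is within $\eta$ of $\beta/2$. Thus

$$
\Big|\frac\beta\alpha\,yf^{(1)}(x)-\frac\beta2\Big|\le28\eta\le\frac\beta4,
$$

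which gives $yf^{(1)}(x)\ge\alpha/4$. $\square$

**Lemma A.1.** *Under (A1)–(A5), both $\mathbb P(\|\xi\|>\eta)$ and $1-\mathbb P(\mathcal G)$ are at most $\exp(-\Omega(\log^3n))$.*

*Proof.* We use the following form of Hoeffding's inequality (Hoeffding, 1963). If $S=\sum_kX_k$ has independent terms with $|X_k|\le b_k$ and $\sum_kb_k^2\le\sigma^2$, then

$$
\mathbb P(|S-\mathbb ES|>t)\le2\exp\big(-t^2/(2\sigma^2)\big)\qquad\text{for all }t>0.
$$

We apply it with $t=\eta/2$ to four kinds of sums.

- **(B1).** Each coordinate of $\xi=\delta^\top x_{\rm noise}$ is a mean-zero sum with $\sum_k b_k^2\le\varepsilon^2\|\delta\|_{\mathrm F}^2\le C^2\varepsilon^4p/n$, by (A2). By (A1) we may take $\sigma^2=C^2/\log^3n$. If all three coordinates are at most $\eta/2$ in absolute value, then $\|\xi\|\le\eta$. This proves the first claim and applies to each $\xi_i$.
- **(B2).** Condition on a training set satisfying (B1), so that $\|z_i\|\le 3$. The $m$ terms $a_j\phi(\langle v_j^{(0)},z_i\rangle)$ are independent, have mean zero, and are bounded by $6v_{\rm init}/\sqrt m$. By (A3) we may take $\sigma^2=36C^2/\log^3n$.
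- **(B3).** The $n$ independent terms are bounded by $8/n$, so we may take $\sigma^2=64/n$. By Lemma 3.1 and the first claim, the mean of the sum is within $\eta/2$ of $\frac12y_\nu\langle e,\nu\rangle$ for large $n$.
- **(B4).** The $m$ independent terms are bounded by $6/m$, so by (A5) we may take $\sigma^2=18/\log^3n$. The mean of the sum is $\beta/2$ by the second identity in (1), since $s_j$ has mean zero and is independent of $e_j$.

In every case $\sigma^2=O(1/\log^3n)$. There are $3n+n+32+4$ sums in total, so a union bound gives

$$
1-\mathbb P(\mathcal G)\le(4n+36)\exp(-\Omega(\log^3n))=\exp(-\Omega(\log^3n)).\qquad\square
$$

### A.2 Additional Discussion

The proofs above do not depend on this section. In the examples we take equality in (A1), so that (A2) holds whenever $\varepsilon^2\|\delta\|_{\mathrm F}^2\le1/\log^3n$.

#### A.2.1 Why the Embedding Is Fixed

Xu et al. (2025) treat $\delta$ as fixed when they apply Hoeffding's inequality to the training noise (their Lemmas A.2 and A.3). Their statement would be false if $\delta$ could depend arbitrarily on the training set.

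To see this, let $p-2\ge8\log^3n$, let $w$ be the noise part of the first training point, and set $\delta=-wc_1^\top/\|w\|^2$. Then $\varepsilon^2\|\delta\|_{\mathrm F}^2\le8/(p-2)$, so (A2) holds. But $z_1=0$, so $f(x_1)=0$ for every choice of weights.

#### A.2.2 Sharpness of the Rates

**Failure probability.** Take $m=\lceil2\log^3n\rceil$. With probability $2^{-m}=\exp(-O(\log^3n))$, all $a_j$ are positive. Then $f^{(1)}\ge0$ everywhere, and the test error is at least $\frac12$.

**Test error.** Let $k=\lceil3\log^3n\rceil\le p-2$, and choose $\nu,\nu'\in\mathcal C$ with opposite labels. Let $\delta$ have $k$ rows equal to $(\nu-\nu')^\top/(2k\varepsilon)$ and all other rows zero. Then $\varepsilon^2\|\delta\|_{\mathrm F}^2=3/k$, so (A2) holds.

The noise $\xi$ takes each of the values $\pm(\nu-\nu')/2$ with probability $2^{-k}$. Hence $z=(\nu+\nu')/2$ occurs with each label with probability at least $2^{-k-2}$. Every classifier that depends only on $z$ therefore has test error at least $2^{-k-2}=\exp(-O(\log^3n))$.
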